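# The Cost of Non-Adaptive Piecewise-Linear Learning in Hessian-Schatten Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-Schatten total variation (HTV) measures smooth functions and continuous and piecewise-linear (CPWL) functions on a common scale. For the Schatten-1 norm, a smooth target is known to admit CPWL approximations whose HTV tends to its own, on meshes tailored to the target. We determine what is lost without this tailoring. We first prove that every convergent CPWL scheme that is linear in the target inflates the HTV by a worst-case factor of at least $\kappa_d$, the projection constant of the quadratic forms on the sphere. This factor is attained. It equals $\frac13+\frac{2\sqrt3}{\pi}$ in the plane and is asymptotic to $\sqrt{2/(\pi e)}\,d$. It is also the least Lipschitz constant of a nonlinear scheme, and we find its exact counterpart for every Schatten norm. Next, we allow arbitrary fitting over $n$ fixed CPWL features. The optimal inflation on quadratic targets is then $(1+o(1))\coth(\frac{\log n}{d})$ when $d\to\infty$ and $n$ is superpolynomial in $d$. Finally, we show that every lattice mesh overcharges some single ReLU neuron by at least $\kappa_d$ under refinement, and that interpolation on a suitable planar mesh is an optimal linear scheme.

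**Key words:** Hessian-Schatten total variation, continuous and piecewise-linear functions, linear learning schemes, projection constants, lower bounds.

## 1. Introduction

A supervised-learning scheme receives samples $y_m=f(x_m)$, $m=1,\dots,M$, of a target $f:\mathbb R^d\to\mathbb R$ and returns a model. A typical choice is a solution of

$$\min_{g\in V}\Big(\sum_{m=1}^M|g(x_m)-y_m|^2+\lambda\mathcal R(g)\Big).\tag{1}$$

Often $V$ is a vector space of continuous and piecewise-linear (CPWL) functions that is chosen before the labels are seen. Examples are finite elements, box splines, and ReLU networks in which only the last layer is trained. If the regularizer $\mathcal R$ is a positive definite quadratic form, then the model also depends linearly on the target.

Aziznejad, Campos, and Unser [1] proposed to compare learned models through their Hessian-Schatten total variation $\mathrm{HTV}_p$. They proved that this seminorm is covariant under similarities and computed it in two cases. For a smooth function, it is the integral of the Schatten-$p$ norm of the Hessian. For a CPWL function, it is a weighted $\ell_1$ norm of the slope jumps. The second formula has made the HTV a practical regularizer on lattice meshes [4] and Delaunay meshes [5].

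The two formulas were later shown to be compatible for $p=1$. Every smooth $f$ is a limit of CPWL functions whose HTV tends to $\mathrm{HTV}_1(f)$. This is due to Ambrosio, Aziznejad, Brena, and Unser [2] in the plane, and to Ambrosio, Brena, and Conti [3] in every dimension. Both constructions align the mesh with the eigenvectors of the Hessian of $f$. For $p>1$, lower semicontinuity rules out such a result [2, Remark 22]. For $p=1$, the closest obstruction known to us is qualitative: Choné and Le Meur [6] showed that convex finite elements on regular meshes miss some convex functions.

In dimension one, no adaptation is needed, since linear interpolation never increases the HTV. In this paper, we determine how far this extends to $d\ge2$.

1. For every $p$, we find the least factor $\kappa_{d,p}$ by which a convergent linear CPWL scheme inflates $\mathrm{HTV}_p$. For $p=1$, it is about $1.436$ in the plane and $0.484\,d$ in high dimension.
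2. The same number is the least Lipschitz constant of a nonlinear scheme. In particular, the density theorems of [2, 3] cannot be extended to finite families with their mutual distances.
3. With fixed features and arbitrary fitting, inflation $K$ on quadratic targets requires $\big(\frac{K+1}{K-1}\big)^{(d-1)/2}$ features, up to a factor $O(d^2)$ and logarithms.
4. On a periodic mesh, an explicit inflation survives refinement, even for a target with two linear regions.

Several ingredients are borrowed. The number $\kappa_{d,1}$ is a known projection constant; see Defant, Galicer, Mansilla, Mastyło, and Muro [9], who use Rudin's averaging of projections [10]. Linearization by invariant means goes back to Lindenstrauss and Pełczyński [11, Chapter 7]. The idea of combining spherical harmonics with Ornstein's theorem is due to Bonami and Poornima [12]. Item 3 is related to lower bounds for polytopes that approximate the set of density matrices: $e^{cd}$ for the number of vertices [7] and $e^{c\sqrt d}$ for the extension complexity [8]. Our bound concerns the linear dimension of the search space and identifies the exponent.

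Section 2 collects the background. Section 3 treats linear and stable schemes, and Section 4 treats fixed search spaces. Section 5 gives examples. The longer proofs are in the appendices.

## 2. Preliminaries

We assume that $d\ge2$. As in [1], $\Omega$ is an open ball of radius $R\in(0,\infty]$, which we center at the origin. The space $\mathrm{Sym}$ of symmetric $d\times d$ matrices has dimension $D=d(d+1)/2$. We write $\mathbb P$ for the unit sphere with antipodal points identified, and $\sigma$ for its uniform probability measure. The norm of a scalar measure is its total variation.

### 2.1 Hessian-Schatten Total Variation

The norm $\|A\|_{S_p}$ is the $\ell_p$ norm of the singular values of $A$. With $\frac1p+\frac1q=1$ and $\mathrm H$ the distributional Hessian,

$$\mathrm{HTV}_p(f)=\sup\Big\{\langle \mathrm Hf,\Phi\rangle:\ \Phi\in\mathcal D(\Omega;\mathbb R^{d\times d}),\ \sup_x\|\Phi(x)\|_{S_q}\le1\Big\}.$$

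For smooth $f$, this equals $\int_\Omega\|\mathrm Hf\|_{S_p}\,dx$ [1].

### 2.2 Continuous and Piecewise-Linear Functions

A continuous function $g$ on $\Omega$ is CPWL if it is affine on $\Omega\cap P$ for each cell $P$ of a locally finite partition of $\mathbb R^d$ into convex polyhedra. Let $F=P\cap P'$ be a facet, with unit normal $u_F$ pointing into $P'$. The gradient of $g$ jumps across $F$ by $J_F(g)u_F$, where the scalar $J_F(g)$ does not depend on the order of $P$ and $P'$. By [1],

$$\mathrm Hg=\sum_FJ_F(g)\,u_Fu_F^T\,\mathcal H^{d-1}|_{F\cap\Omega},\qquad \mathrm{HTV}_p(g)=\sum_F|J_F(g)|\,\mathcal H^{d-1}(F\cap\Omega).\tag{2}$$

We therefore omit $p$ for these functions. Those of finite HTV form the vector space $\mathrm{CPWL}(\Omega)$.

### 2.3 Spherical Harmonics

Let $\mathcal Y_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$. We use three standard facts [15, Section IV.2].

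- **(H1)** The spaces $\mathcal Y_\ell$ with $\ell$ even are orthogonal in $L_2(\sigma)$ and span a dense subspace of $C(\mathbb P)$. On $\mathbb P$, the sum $\mathcal Y_0\oplus\mathcal Y_2$ is the space of quadratic forms.
- **(H2)** No nonzero element of $\mathcal Y_\ell$ is divisible by $|\xi|^2$.
- **(H3)** Let $m_\psi(v)$ be linear in $\psi\in\mathcal Y_\ell$, with $m_\psi(Uv)=m_{\psi\circ U}(v)$ for all unit $v$ and all $U\in O(d)$. Then $m_\psi(v)=c_\ell\,\psi(v)$ for a constant $c_\ell$.

The last fact restates the uniqueness of the zonal harmonic.

### 2.4 Ornstein's Theorem

We use the following form of Ornstein's theorem [13], due to Kirchheim and Kristensen [14].

- **(O1)** Let $E$ be a Lipschitz real function on the symmetric $\ell$-tensors over $\mathbb R^d$, with $E(tZ)=|t|E(Z)$ for all real $t$. If $\int E(\nabla^\ell h)\,dx\ge0$ for all $h\in\mathcal D(\mathbb R^d)$, then $E\ge0$.

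It contains the original statement.

- **(O2)** Let $P_0,\dots,P_r$ be real homogeneous polynomials of the same degree. If $\|P_0(\partial)h\|_{L_1}\le C\sum_{j\ge1}\|P_j(\partial)h\|_{L_1}$ for all $h\in\mathcal D(\mathbb R^d)$, then $P_0$ is a linear combination of $P_1,\dots,P_r$.

## 3. The Inflation of Linear and Stable Schemes

We begin by recording the orientation of each slope jump together with its position.

**Definition 1.** The *kink measure* of $g\in\mathrm{CPWL}(\Omega)$ is the signed measure on $\Omega\times\mathbb P$ given by

$$\mu_g=\sum_FJ_F(g)\,\mathcal H^{d-1}|_{F\cap\Omega}\otimes\delta_{u_F}.$$

For any finite signed measure $\mu$ on $\Omega\times\mathbb P$, we set $\Pi\mu(B)=\int_{B\times\mathbb P}uu^T\,d\mu(x,u)$.

Refining the partition does not change $\mu_g$. Passing to common refinements shows that $g\mapsto\mu_g$ is linear. By (2),

$$\Pi\mu_g=\mathrm Hg,\qquad\|\mu_g\|=\mathrm{HTV}(g).\tag{3}$$

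A convergent scheme transfers this structure to smooth functions, which leads to the next notion.

**Definition 2.** Fix $p$. A *$K$-lifting* is a linear map $L:\mathcal D(\mathbb R^d)\to\mathcal M(\mathbb R^d\times\mathbb P)$ such that $\Pi Lf=\mathrm Hf$ and $\|Lf\|\le K\,\mathrm{HTV}_p(f)$ for all $f$. A *lifting* is a $K$-lifting for some finite $K$.

To construct one, we define, for $A\in\mathrm{Sym}$,

$$w_A(u)=\frac d2\big((d+2)\,u^TAu-\mathrm{Tr}A\big),\qquad N(A)=\int_{\mathbb P}|w_A|\,d\sigma.$$

The identities $\int uu^Td\sigma=I/d$ and $\int(u^TAu)\,uu^Td\sigma=\frac{2A+(\mathrm{Tr}A)I}{d(d+2)}$ give

$$\int_{\mathbb P}w_A(u)\,uu^T\,d\sigma(u)=A.\tag{4}$$

Hence $N$ is a norm, and

$$L^\star f=w_{\mathrm Hf(x)}(u)\,dx\,d\sigma(u)$$

is a lifting with $\|L^\star f\|=\int N(\mathrm Hf)\,dx$.

A similarity $Sx=\alpha Ux+b$, with $\alpha>0$ and $U\in O(d)$, acts on functions by $S\cdot f=\alpha^{2-d}f\circ S^{-1}$. By the invariances proved in [1], this action preserves $\mathrm{HTV}_p$. We let $S\cdot\mu$ be the image of $\mu$ under $(x,u)\mapsto(Sx,Uu)$. These symmetries single out $L^\star$, without any assumption of locality.

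**Theorem 1.** *The map $L^\star$ is the only lifting that satisfies $L(S\cdot f)=S\cdot Lf$ for all similarities $S$ and all $f$.*

The proof is in Appendix A. We now introduce the constants

$$\kappa_{d,p}=\max_{A\in\mathrm{Sym}\setminus\{0\}}\frac{N(A)}{\|A\|_{S_p}},\qquad\kappa_d=\kappa_{d,1}.$$

**Proposition 1.** *We have $\kappa_{d,p}\ge\kappa_d=1+d\int(1-(d+2)u_1^2)_+\,d\sigma>1$. In particular,*

$$\kappa_2=\frac13+\frac{2\sqrt3}\pi,\qquad\kappa_3=1+\frac2{\sqrt5},\qquad\lim_{d\to\infty}\frac{\kappa_d}d=\sqrt{\frac2{\pi e}}.$$

*Moreover, $\kappa_{d,p}\asymp d^{\max(1,\,3/2-1/p)}$ with absolute constants.*

*Proof.* The unit ball of $S_1$ in $\mathrm{Sym}$ is the convex hull of the matrices $\pm vv^T$ with $|v|=1$. Thus $\kappa_d=N(e_1e_1^T)$. The formula follows from $|w|=w+2(-w)_+$ and $\int w_A\,d\sigma=\mathrm{Tr}A$. For $d=2$, the coordinate $u_1$ is the sine of a uniform angle. For $d=3$, it is uniform on $[-1,1]$. As $d\to\infty$, $\sqrt{d+2}\,u_1$ tends in law to a standard Gaussian. These descriptions give the three values.

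Let $A_0$ be the traceless part of $A$, so that $w_A=\mathrm{Tr}A+\frac{d(d+2)}2u^TA_0u$. For a standard Gaussian vector $G$, the variable $G^TA_0G$ has second moment $2\|A_0\|_{S_2}^2$ and fourth moment at most $60\|A_0\|_{S_2}^4$. Hence $d\int|u^TA_0u|\,d\sigma=\mathbb E|G^TA_0G|\asymp\|A_0\|_{S_2}$. Since $N(A)\ge|\mathrm{Tr}A|$, we get

$$N(A)\asymp|\mathrm{Tr}A|+d\|A_0\|_{S_2}\le2d\|A\|_{S_2}.$$

This gives the upper estimate. Traceless diagonal matrices with entries $0,\pm1$ and rank $2$ or $2\lfloor d/2\rfloor$ give the lower one. ∎

**Definition 3.** A *CPWL scheme* on a vector space $\mathcal X$ of functions of finite HTV is a sequence of maps $T_k:\mathcal X\to\mathrm{CPWL}(\Omega)$ such that $T_kf\to f$ in $\mathcal D'(\Omega)$ for every $f\in\mathcal X$. Its *$p$-inflation* is the least $K\in[0,\infty]$ such that

$$\limsup_k\mathrm{HTV}(T_kf-T_kf')\le K\,\mathrm{HTV}_p(f-f')\qquad\text{for all }f,f'\in\mathcal X.$$

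For a linear scheme, the condition reads $\limsup_k\mathrm{HTV}(T_kf)\le K\,\mathrm{HTV}_p(f)$. The definition puts no restriction on the number or shape of the linear regions, on the rate of convergence, or on the information used about $f$.

**Theorem 2.** *Let $p\in[1,\infty]$.*

1. ***Lower Bound:** Every CPWL scheme on $\mathcal D(\Omega)$, linear or not, has $p$-inflation at least $\kappa_{d,p}$.*
2. ***Optimality:** There is a linear CPWL scheme, defined on all functions of finite HTV, such that $\mathrm{HTV}(T_kf)\le(\kappa_{d,p}+\frac1k)\,\mathrm{HTV}_p(f)$ for all $k$ and $f$.*
3. ***Finite Families:** For every $K<\kappa_{d,p}$, there are $f_1,\dots,f_r\in\mathcal D(\Omega)$ and $\delta>0$ with the following property. If $g_i\in\mathrm{CPWL}(\Omega)$ and $\|g_i-f_i\|_{L_1}\le\delta$ for all $i$, then $\mathrm{HTV}(g_i-g_j)>K\,\mathrm{HTV}_p(f_i-f_j)$ for some $i\ne j$.*

The proof is in Appendix B. Item 1 bears on the comparison of learning schemes proposed in [1]. A consistent linear learner with CPWL outputs appears, on some smooth target, essentially $\kappa_d$ times more complex than the function to which it converges. No choice of features or of $p$ avoids this.

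## 4. Lower Bounds for Fixed Search Spaces

We now drop all assumptions on the fitting procedure and only fix the space $V$ in (1). This covers regularization by the HTV itself. Both lower bounds are expressed through

$$\beta_d(n)=\begin{cases}\kappa_d,&n\le D,\\[2pt]\coth\Big(\dfrac{2+\log n}{d-1}\Big),&n>D.\end{cases}$$

### 4.1 Finite-Dimensional Feature Spaces

Let $\Omega$ be the unit ball and let $q_A(x)=\frac12x^TAx$, so that $\mathrm{HTV}_1(q_A)=|\Omega|\,\|A\|_{S_1}$.

**Definition 4.** A vector space $V\subset\mathrm{CPWL}(\Omega)$ is *$(K,\varepsilon)$-faithful* if, for every $A\in\mathrm{Sym}$, some $g\in V$ satisfies

$$\|g-q_A\|_{L_1}\le\varepsilon\,\mathrm{HTV}_1(q_A),\qquad\mathrm{HTV}(g)\le K\,\mathrm{HTV}_1(q_A).$$

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $d\ge2$ and $\varepsilon>0$.*

1. *If $V$ is $(K,\varepsilon)$-faithful and $\dim V\le n$, then $K\ge\big(1-C(d^2\varepsilon)^{1/3}\big)\beta_d(n)$.*
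2. *Let $K>1$ and $n_*=\big(\frac{K+1}{K-1}\big)^{(d-1)/2}$. There is a $(K,\varepsilon)$-faithful space of dimension at most $Cd^2n_*(2+\log n_*)^{3/2}$. If $K>\kappa_d$, then dimension $D$ suffices.*

The proof is in Appendix C. In Item 1, each feature may be a ReLU network of any size and depth. In Item 2, shallow networks suffice.

The inequality $K\ge\coth\frac{2+\log n}{d-1}$ is equivalent to $n\ge e^{-2}n_*$, so the two items nearly match. Let $K(n,d)$ be the infimum of those $K$ for which $(K,\varepsilon)$-faithful spaces of dimension at most $n$ exist for all $\varepsilon>0$. Then

$$K(D,d)=\kappa_d,\qquad K(n,d)=(1+o(1))\coth\frac{\log n}d\quad\text{as }d\to\infty\text{ and }\frac{\log n}{\log d}\to\infty.$$

For fixed $d$ and $n\to\infty$, we obtain $K(n,d)=1+n^{-2/(d-1)+o(1)}$.

### 4.2 Periodic Meshes

Refining a mesh increases the dimension of the search space without bound. For a periodic mesh, however, the lower bound depends only on the size of one period. Let $\mathcal T$ be a locally finite face-to-face triangulation of $\mathbb R^d$. Assume that it is invariant under a full-rank lattice $\Lambda$ and has $m$ vertices modulo $\Lambda$. We call $\mathcal T$ a *lattice mesh* if $m=1$.

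**Theorem 4.** *Let $R<\infty$. There is a unit vector $v$, depending only on $\mathcal T$, with the following property. Let $f(x)=r(v^Tx)$ with $r:\mathbb R\to\mathbb R$ convex. If $g_h$ is CPWL on the mesh $h\mathcal T$ and $g_h\to f$ in $\mathcal D'(\Omega)$ as $h\to0$, then*

$$\liminf_{h\to0}\mathrm{HTV}(g_h)\ge\beta_d(D+m-1)\,\mathrm{HTV}_1(f).$$

*For a lattice mesh, the factor is $\kappa_d$.*

The proof is in Appendix D. The theorem applies to the single neuron $f(x)=\max(v^Tx,0)$ and to the box-spline spaces of [4].

## 5. Illustrations

We first take $d=100$. A space of $D=5050$ features approximates all quadratic forms to any prescribed accuracy. If the models must also have at most twice the HTV of their targets, then Theorem 3 requires more than $10^{22}$ features once $\varepsilon$ is small.

Next, we consider the Kuhn triangulation of $\mathbb Z^d$, whose facets are normal to the vectors $e_i$ and $e_i-e_j$. The corresponding $D$ matrices $uu^T$ form a basis of $\mathrm{Sym}$. For $v=(1,\dots,1)/\sqrt d$, the unique expansion is

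$$vv^T=\sum_ie_ie_i^T-\frac2d\sum_{i<j}\frac{(e_i-e_j)(e_i-e_j)^T}2.$$

Its coefficients have $\ell_1$ norm $2d-1$. The proof of Theorem 4 therefore gives the factor $2d-1$ for this mesh, about four times $\kappa_d$ in high dimension.

Finally, we consider the equilateral mesh in the plane, with normals $u^{(1)},u^{(2)},u^{(3)}$. The integrand in (4) is a trigonometric polynomial of degree two in the doubled angle, so the three-point rule is exact:

$$A=\frac13\sum_{i=1}^3w_A(u^{(i)})\,u^{(i)}(u^{(i)})^T.\tag{5}$$

For $A=vv^T$ with $v$ along an edge, the coefficients are $-\frac13,\frac23,\frac23$. This gives the factor $\frac53>\kappa_2$. On the other hand, the $\ell_1$ norm of the coefficients in (5), averaged over all rotations of the mesh, is exactly $N(A)$. Mixing orientations therefore yields an optimal scheme that uses only point samples.

**Proposition 2.** *Let $d=2$. There are triangulations $\mathcal T_k$ of the plane, with all angles at least $30^\circ$, whose nodal interpolants satisfy*

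$$I_kf\to f\ \text{ uniformly},\qquad\mathrm{HTV}(I_kf)\to\int_\Omega N(\mathrm Hf)\,dx$$

*for every $f\in\mathcal D(\Omega)$. This scheme has $p$-inflation $\kappa_{2,p}$ for all $p$ simultaneously.*

The proof is in Appendix E.

## 6. Conclusion

We have shown that the agreement between the smooth and CPWL formulas for the HTV depends on adaptation to the target. Linear and Lipschitz-stable schemes lose exactly the factor $\kappa_{d,p}$. Fixed feature spaces need exponential dimension to keep the loss bounded, and refining a periodic mesh does not remove it. Two questions remain open. For $D<n\le d^{2+o(1)}$, our bounds on $K(n,d)$ differ by up to a factor of order $\log d$. We also do not know the optimal dependence on $m$ in Theorem 4.

## Appendix A. Proof of Theorem 1

We have $\mathrm H(S\cdot f)(x)=\alpha^{-d}\,U\,\mathrm Hf(S^{-1}x)\,U^T$ and $w_{UAU^T}(Uu)=w_A(u)$. Hence $L^\star$ commutes with similarities. Let $L$ be any lifting that does so. For $\psi\in C(\mathbb P)$, define a measure $L_\psi f$ on $\mathbb R^d$ by $\langle L_\psi f,\varphi\rangle=\langle Lf,\varphi\otimes\psi\rangle$. Then

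$$\|L_\psi f\|\le K\|\psi\|_{C(\mathbb P)}\,\mathrm{HTV}_p(f).\tag{6}$$

**Step 1: Reduction to Multipliers.** Let $f,f'\in\mathcal D(\mathbb R^d)$. The Riemann sums for $f*f'$ are combinations of translates of $f$ and converge in $\mathrm{HTV}_p$. Since $L_\psi$ is bounded and commutes with translations, $L_\psi(f*f')=f'*L_\psi f$. By symmetry, $f'*L_\psi f=f*L_\psi f'$.

Take Fourier transforms, and for each $\xi$ choose $f'$ with $\widehat{f'}(\xi)\ne0$. This gives a function $m_\psi$, linear in $\psi$, such that $\widehat{L_\psi f}=m_\psi\hat f$ for all $f$. Commutation with dilations and orthogonal maps becomes

$$m_\psi(\alpha\xi)=\alpha^2m_\psi(\xi),\qquad m_\psi(U\xi)=m_{\psi\circ U}(\xi).$$

By (H3), for even $\ell$ and $\xi\neq0$,

$$m_\psi(\xi)=c_\ell\,|\xi|^{2-\ell}\psi(\xi),\qquad\psi\in\mathcal Y_\ell.\tag{7}$$

**Step 2: Higher Harmonics.** Let $\ell\ge4$ be even and let $\psi\in\mathcal Y_\ell\setminus\{0\}$. For $h\in\mathcal D(\mathbb R^d)$, put $f=\Delta^{\ell/2-1}h$. By (7), $L_\psi f=-c_\ell\,\psi(\partial)h$. Thus (6) yields

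$$|c_\ell|\,\|\psi(\partial)h\|_{L_1}\le K\|\psi\|_{C(\mathbb P)}\sum_{i,j}\|\partial_i\partial_j\Delta^{\ell/2-1}h\|_{L_1}.$$

If $c_\ell\ne0$, then (O2) makes $\psi$ a combination of the polynomials $\xi_i\xi_j|\xi|^{\ell-2}$. This contradicts (H2). Hence $L_\psi=0$. By (H1), $L^\star_\psi=0$ as well.

**Step 3: Identification.** If $\psi(u)=u^TMu$, then $\Pi L=\mathrm H$ gives $L_\psi f=\mathrm{Tr}(M\,\mathrm Hf)=L_\psi^\star f$. Thus $L_\psi=L^\star_\psi$ for all even spherical harmonics $\psi$. By the density in (H1), $L=L^\star$. ∎

## Appendix B. Proof of Theorem 2

**Item 1:** Suppose that the inflation $K$ is finite. For use in Item 3, we let $k$ range over any directed set.

**Step 1: Linearization.** Fix an ultrafilter that contains the tails of the index set. By (3), the measures $\mu_{T_kf-T_k0}$ are eventually bounded. Let $\Theta(f)$ be their weak* limit along the ultrafilter in $C_0(\Omega\times\mathbb P)'$. The map $\Pi$ is weak* continuous, the norm is weak* lower semicontinuous, and $g\mapsto\mu_g$ is linear. Therefore,

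$$\Pi\Theta(f)=\mathrm Hf,\qquad\|\Theta(f)-\Theta(f')\|\le K\,\mathrm{HTV}_p(f-f').$$

The abelian group $\mathcal D(\Omega)$ has a translation-invariant mean $\mathfrak m$ on its bounded real functions. Define

$$\langle L_0f,\Phi\rangle=\mathfrak m\big(h\mapsto\langle\Theta(h+f)-\Theta(h),\Phi\rangle\big),\qquad\Phi\in C_0(\Omega\times\mathbb P).$$

Then $\|L_0f\|\le K\,\mathrm{HTV}_p(f)$ and $\Pi L_0f=\mathrm Hf$. The invariance of $\mathfrak m$ makes $L_0$ additive. An additive map with this bound is linear.

**Step 2: Passage to the Whole Space.** If $R=\infty$, then $L_0$ is a $K$-lifting. Otherwise, let $S_jx=jx$ and $f\in\mathcal D(\mathbb R^d)$. For large $j$, the function $S_j^{-1}\cdot f$ is supported in $\Omega$. Extend measures by zero outside $\Omega\times\mathbb P$. The measure $S_j\cdot L_0(S_j^{-1}\cdot f)$ has norm at most $K\,\mathrm{HTV}_p(f)$, and $\Pi$ maps it to $\mathrm Hf$. Its weak* limit along a fixed free ultrafilter on $\mathbb N$ defines a $K$-lifting.

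**Step 3: Symmetrization.** The set of $K$-liftings is thus nonempty and convex. By the Banach-Alaoglu and Tychonoff theorems, it is compact for pointwise weak* convergence. Each similarity acts on it by the continuous affine map

$$(S\cdot L)f=S\cdot L(S^{-1}\cdot f).$$

By the Markov-Kakutani theorem, the translations have a nonempty compact convex set of common fixed points. Dilations normalize the translations, so they preserve this set. A second application gives a $K$-lifting $L$ fixed by both families.

The same is then true of $U\cdot L$ for every $U\in O(d)$. The function $U\mapsto\langle(U\cdot L)f,\Phi\rangle$ is continuous, because the rotated $f$ and $\Phi$ depend continuously on $U$ in norm. The Haar average of $U\cdot L$ is therefore a $K$-lifting fixed by all similarities.

**Step 4: Conclusion.** By Theorem 1, this average is $L^\star$. Hence

$$\int\big(K\|\mathrm Hf\|_{S_p}-N(\mathrm Hf)\big)\,dx\ge0\qquad\text{for all }f\in\mathcal D(\mathbb R^d).$$

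By (O1), $N\le K\|\cdot\|_{S_p}$ on $\mathrm{Sym}$. This is $K\ge\kappa_{d,p}$.

**Item 2:** We add oscillations that move the curvature of the target onto hyperplanes, in the spirit of the lamination constructions of the calculus of variations. Fix $0<\eta<\min(1,R/2)$. The constants $C_\eta$ below do not depend on $f$ or on the mesh size $\varepsilon$.

**Step 1: Rational Directions.** Partition $\mathbb P$ into finitely many Borel sets $E_j$, each within distance $\delta$ of a direction $u_j=z_j/|z_j|$ with $z_j\in\mathbb Z^d\setminus\{0\}$. Put

$$b_j(A)=\int_{E_j}w_A\,d\sigma,\qquad Q(A)=\sum_jb_j(A)\,u_ju_j^T.$$

Then $\sum_j|b_j(A)|\le N(A)$. By (4), $Q$ tends to the identity of $\mathrm{Sym}$ as $\delta\to0$. For small $\delta$, the linear functionals $c_j=b_j\circ Q^{-1}$ therefore satisfy

$$A=\sum_jc_j(A)\,u_ju_j^T,\qquad\sum_j|c_j(A)|\le(\kappa_{d,p}+\eta)\|A\|_{S_p}.\tag{8}$$

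The hyperplanes $\{z_j^Tx=l\}$ and $\{x_i=l\}$, $l\in\mathbb Z$, cut $\mathbb R^d$ into a $\mathbb Z^d$-periodic complex of polytopes. Let $\mathcal T$ be its barycentric subdivision. It has finitely many simplices up to translation. We take $\varepsilon\le\eta$ so small that the simplices of $\varepsilon\mathcal T$ have diameter at most $\eta/2$.

**Step 2: Smoothing.** Let $\Omega_t$ be the ball of radius $R+t$. Set $\theta=\frac{R-2\eta}{R+2\eta}$, or $\theta=1$ if $R=\infty$. With a nonnegative mollifier $\rho_\eta$ of radius $\eta$, the function $\tilde f(x)=(\rho_\eta*f)(\theta x)$ is smooth on $\Omega_{2\eta}$. Put $a_j=c_j(\mathrm H\tilde f)$. By (8) and Jensen's inequality,

$$\sum_j\int_{\Omega_{2\eta}}|a_j|\,dx\le\theta^{2-d}(\kappa_{d,p}+\eta)\,\mathrm{HTV}_p(f).\tag{9}$$

For $x\in\Omega_\eta$, let

$$r(x)=\sup_{|y-x|\le\eta}\ \sum_j\big(|a_j|+|\nabla a_j|+\|\mathrm Ha_j\|_{S_2}\big)(y).$$

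This is at most $C_\eta$ times the mass of $\mathrm Hf$ within distance $2\eta$ of $\theta x$. By Fubini's theorem,

$$\int_{\Omega_\eta}r\,dx\le C_\eta\,\mathrm{HTV}_p(f).\tag{10}$$

**Step 3: Oscillation.** Let $s$ be the $1$-periodic function with $s(t)=t(1-t)/2$ on $[0,1]$. Then $s''=-1$ off the integers, and $s'$ jumps by $1$ at each integer. Define

$$f_\varepsilon(x)=\tilde f(x)+\varepsilon^2\sum_j\frac{a_j(x)}{|z_j|^2}\,s\Big(\frac{z_j^Tx}\varepsilon\Big).$$

Let $g$ be the nodal interpolant of $f_\varepsilon$ on the simplices of $\varepsilon\mathcal T$ that meet $\Omega$. It depends linearly on $f$.

On each such simplex, $f_\varepsilon$ is smooth up to the boundary. In its Hessian, the terms containing $s''$ add up to $-\sum_ja_ju_ju_j^T=-\mathrm H\tilde f$. Every other term of the oscillation carries a factor $\varepsilon$ or $\varepsilon^2$.

Let $F$ be a facet that meets $\Omega$. Let $\omega_F\subset\Omega_\eta$ be the union of its two simplices, and put $r_F=\inf_{\omega_F}r$. Since $\omega_F$ has diameter at most $\eta$, we have $\|\mathrm Hf_\varepsilon\|_{S_2}\le C_\eta\varepsilon r_F$ inside both simplices. The usual interpolation estimate gives, on each of them,

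$$|\nabla g-\nabla f_\varepsilon|\le C_\eta\varepsilon^2r_F,\qquad|g-\tilde f|\le C_\eta\varepsilon^2r_F.\tag{11}$$

Put $\Sigma_j=\{z_j^Tx\in\varepsilon\mathbb Z\}$. The $j$th oscillation has slope jump $\varepsilon a_j/|z_j|$ across $\Sigma_j$ and is smooth elsewhere. Hence, for $x\in F$,

$$|J_F(g)|\le\sum_{j:\,F\subset\Sigma_j}\frac\varepsilon{|z_j|}|a_j(x)|+C_\eta\varepsilon^2r_F.\tag{12}$$

**Step 4: Computation of the HTV.** We integrate (12) over $F\cap\Omega$ and sum over $F$. The hyperplanes of $\Sigma_j$ are $\varepsilon/|z_j|$ apart. Integration along their normal therefore gives

$$\frac\varepsilon{|z_j|}\int_{\Sigma_j\cap\Omega}|a_j|\,d\mathcal H^{d-1}\le\int_{\Omega_\eta}\big(|a_j|+\varepsilon|\nabla a_j|\big)\,dx.$$

For the error terms, $\varepsilon^2r_F\,\mathcal H^{d-1}(F)\le C_\eta\varepsilon\int_{\omega_F}r$, and each simplex lies in at most $d+1$ sets $\omega_F$. With (9)–(11), we obtain

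$$\mathrm{HTV}(g)\le\big(\theta^{2-d}(\kappa_{d,p}+\eta)+C_\eta\varepsilon\big)\mathrm{HTV}_p(f),\qquad\|g-\tilde f\|_{L_1(\Omega)}\le C_\eta\varepsilon^2\,\mathrm{HTV}_p(f).$$

Choose $\varepsilon$ with $C_\eta\varepsilon\le\eta$. As $\eta\to0$, we have $\theta\to1$ and $\tilde f\to f$ in $\mathcal D'(\Omega)$. Setting $T_kf=g$ for a sufficiently fast sequence $\eta_k\to0$ proves the claim.

**Item 3:** Suppose that the claim fails for some $K<\kappa_{d,p}$. For every finite $E\subset\mathcal D(\Omega)$ and every $\delta>0$, there is then a map $T_{E,\delta}:E\to\mathrm{CPWL}(\Omega)$ that has $L_1$ error at most $\delta$ and expands HTV distances by at most $K$. Extend it by zero outside $E$. Order the pairs $(E,\delta)$ by increasing $E$ and decreasing $\delta$. This gives a scheme of inflation at most $K$ indexed by a directed set, contrary to the proof of Item 1. ∎

## Appendix C. Proof of Theorem 3

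For $\nu\in\mathcal M(\mathbb P)$, we write $\Pi_0\nu=\int uu^T\,d\nu$. For a unit vector $v$, let $Z_v(u)=1-(u^Tv)^2$. Under $\sigma$, this variable has the law $\mathrm{Beta}(a,\frac12)$ with $a=\frac{d-1}2$. For $0<t\le1$,

$$\sigma(Z_v\le t)=\frac{t^a}{a\,\mathrm B(a,\frac12)}\int_0^1(1-ty)^{-1/2}\,a\,y^{a-1}\,dy.$$

The integral increases with $t$, and the left side equals $1$ at $t=1$. By Jensen's inequality, the integral is at least $\sqrt{(a+1)/(1+a(1-t))}$. Also, $a\,\mathrm B(a,\frac12)=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+\frac12)\le\sqrt{\pi(a+1)}$. Hence

$$\frac{t^a}{\sqrt{\pi(1+a\log(1/t))}}\le\sigma(Z_v\le t)\le t^a.\tag{13}$$

**Lemma 1.** *Let $W\subset\mathcal M(\mathbb P)$ be a subspace of dimension at most $n$. There is a unit vector $v$ such that every $\nu\in W$ with $\Pi_0\nu=vv^T$ satisfies $\|\nu\|\ge\beta_d(n)$.*

*Proof.* The matrices $vv^T$ span $\mathrm{Sym}$. If $\Pi_0W\ne\mathrm{Sym}$, one of them lies outside $\Pi_0W$ and the claim is vacuous. We thus assume that $\Pi_0W=\mathrm{Sym}$.

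**Case $n\le D$.** This is the averaging argument of [9, 10]. The restriction of $\Pi_0$ to $W$ has a linear inverse $A\mapsto\nu_A$. Put

$$\bar\nu_A=\int_{O(d)}U_\#\nu_{U^TAU}\,dU,$$

so that $\Pi_0\bar\nu_A=A$. For $\psi\in\mathcal Y_\ell$ with $\ell$ even, (H3) gives $\langle\bar\nu_{vv^T},\psi\rangle=c_\ell\,\psi(v)$. The left side is a quadratic form in $v$, so $c_\ell=0$ for $\ell\ge4$. By (H1) and (4), $\bar\nu_A=w_A\sigma$. Therefore, $\max_v\|\nu_{vv^T}\|\ge\|\bar\nu_{e_1e_1^T}\|=\kappa_d$.

**Case $n>D$.** Take an Auerbach basis $(\nu_i)$ of $W$, that is, a basis of unit vectors whose coordinate functionals have norm one. The measure $\nu_*=\sum_i|\nu_i|$ has mass at most $n$, and

$$|\nu|\le\|\nu\|\,\nu_*\qquad\text{for all }\nu\in W.$$

Let $s=n^{-1/a}$. For fixed $u$, the upper bound in (13) gives

$$\int(s-Z_v(u))_+\,d\sigma(v)\le\frac{s^{a+1}}{a+1}=\frac{2s}{(d+1)n}.$$

By Fubini's theorem, some $v$ satisfies $\int(s-Z_v)_+\,d\nu_*\le\frac{2s}{d+1}$.

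Let $\nu\in W$ with $\Pi_0\nu=vv^T$. Then $\nu(\mathbb P)=1$ and $\int Z_v\,d\nu=0$. For $z\in[0,1]$, we have $|1+s-2z|\le1-s+2(s-z)_+$. Consequently,

$$1+s=\int(1+s-2Z_v)\,d\nu\le\|\nu\|\Big(1-s+\frac{4s}{d+1}\Big).$$

This says that $\|\nu\|\ge\frac{1+s'}{1-s'}$, where

$$s'=\frac{s(d-1)}{d+1+2s}\ge s\,e^{-4/(d-1)}=\exp\Big(-2\,\frac{2+\log n}{d-1}\Big).$$

The claim follows from $\coth x=\frac{1+e^{-2x}}{1-e^{-2x}}$. ∎

*Proof of Theorem 3.*

**Item 1:** We may assume that $\tau=(d^2\varepsilon)^{1/3}<1$. Choose a radial cutoff $\varphi(x)=\chi(|x|)\in\mathcal D(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ for $|x|\le1-\tau/d$. We can arrange that $|\chi'|=O(d/\tau)$ and $|\chi''|=O(d^2/\tau^2)$. The mean $\bar\varphi$ of $\varphi$ over $\Omega$ is at least $1-\tau$. With an absolute constant $C_0$,

$$\|\mathrm H\varphi\|_{S_1}=|\chi''|+(d-1)\frac{|\chi'|}{|x|}\le C_0\frac{d^2}{\tau^2}.$$

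For $g\in V$, let $\nu_g$ be the marginal on $\mathbb P$ of $\varphi\mu_g/|\Omega|$. These measures form a space $W$ of dimension at most $n$. If $g$ is associated with $A$ as in Definition 4, then $\|\nu_g\|\le K\|A\|_{S_1}$ and

$$\Pi_0\nu_g=\bar\varphi A+\frac1{|\Omega|}\int_\Omega(g-q_A)\,\mathrm H\varphi\,dx.$$

Thus $\|\Pi_0\nu_g-A\|_{S_1}\le\delta\|A\|_{S_1}$ with $\delta=(1+C_0)\tau$.

If $\delta\ge1$, there is nothing to prove. Otherwise, apply the same construction to the residual $A-\Pi_0\nu_g$ and iterate. The resulting geometric series gives $\nu\in W$ with $\Pi_0\nu=A$ and $\|\nu\|\le K\|A\|_{S_1}/(1-\delta)$. By Lemma 1, $K\ge(1-\delta)\beta_d(n)$.

**Item 2:** We first claim that, for every $M\in\mathrm{Sym}$ with $\|M\|_{S_\infty}=1$, one of the two sets $\{u:\pm u^TMu\ge1/K\}$ has measure at least

$$\gamma=\frac1{2e\,n_*\sqrt{\pi(2+\log n_*)}}.$$

After a change of sign, $Mv=v$ for some unit $v$. Write a uniform unit vector as $u=\pm\sqrt{1-Z}\,v+\sqrt Z\,u'$. Here $Z=Z_v(u)$, and $u'$ is uniform on the unit sphere of $v^\perp$ and independent of $Z$. Then

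$$u^TMu=1-ZY,\qquad Y=1-u'^TMu'\in[0,2].$$

Put $b=\frac{d-1}{d+1}$ and $y_0=(1+1/K)/b$. There are two cases.

- Suppose that $Y\ge y_0$ with probability at least $\frac12$. Since $\mathbb E(1-Z)=1/d$, Markov's inequality gives $\sigma(Z\ge b)\ge\frac{d-1}{2d}\ge\frac14$. Hence $u^TMu\le-1/K$ with probability at least $\frac18\ge\gamma$.
- Otherwise, $Y\le y_0$ with probability at least $\frac12$. On this event, $u^TMu\ge1/K$ whenever $Z\le t=b\frac{K-1}{K+1}$. Since $a\log(1/t)\le1+\log n_*$, the lower bound in (13) gives probability at least $\gamma$.

This proves the claim.

We now use the $\varepsilon$-net theorem [16, Theorem 10.2.4]. For a family of measurable sets of VC dimension at most $r\ge2$ in a probability space, and for $\gamma\le\frac12$, it provides $O(r\gamma^{-1}\log\gamma^{-1})$ points that meet every member of measure at least $\gamma$. Our sets are preimages of half-spaces of $\mathrm{Sym}$ under $u\mapsto uu^T$, so we may take $r=D+1$. We obtain at most $Cd^2n_*(2+\log n_*)^{3/2}$ directions $u_j$ such that

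$$\max_j|u_j^TMu_j|\ge\frac{\|M\|_{S_\infty}}K\qquad\text{for all }M\in\mathrm{Sym}.$$

By duality, every $A\in\mathrm{Sym}$ can be written as $\sum_jc_ju_ju_j^T$ with $\sum_j|c_j|\le K\|A\|_{S_1}$.

Let $\phi_h$ be the linear interpolant of $t^2/2$ on $h\mathbb Z$. By (2), the HTV of $x\mapsto\phi_h(u_j^Tx)$ is a Riemann sum for $|\Omega|$ that does not depend on $j$. Choose $\theta_h\to1$ so that $g_j(x)=\theta_h\phi_h(u_j^Tx)$ has HTV exactly $|\Omega|$. Then $g=\sum_jc_jg_j$ satisfies $\mathrm{HTV}(g)\le K\,\mathrm{HTV}_1(q_A)$ and

$$\sup_\Omega|g-q_A|\le K\|A\|_{S_1}\sup_{|t|\le1}\big|\theta_h\phi_h(t)-t^2/2\big|.$$

For small $h$, the span of the $g_j$ is $(K,\varepsilon)$-faithful.

If $K>\kappa_d$, we use instead the directions and the linear functionals of (8), with $p=1$ and $\eta\le K-\kappa_d$. The functions $\sum_jc_j(A)g_j$ then form a $(K,\varepsilon)$-faithful space of dimension at most $D$. ∎

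## Appendix D. Proof of Theorem 4

**Step 1: The Space of Periodic Jumps.** Let $\mathcal F_0$ be a set of representatives of the facets of $\mathcal T$ modulo $\Lambda$. Let $\mathcal G$ be the space of functions $G$ on $\mathbb R^d$ that are CPWL on $\mathcal T$ and satisfy $J_{F+\lambda}(G)=J_F(G)$ for all $F$ and all $\lambda\in\Lambda$. Put

$$\nu_G=\sum_{F\in\mathcal F_0}J_F(G)\,\mathcal H^{d-1}(F)\,\delta_{u_F},\qquad W=\{\nu_G:G\in\mathcal G\}.$$

For $G\in\mathcal G$, the function $G(\cdot+\lambda)-G$ is affine. Its gradient is additive in $\lambda$, so it equals $B\lambda$ for a matrix $B$. Thus $\nabla G(x)-Bx$ is periodic and its derivative has mean zero. This gives $\Pi_0\nu_G=\mathrm{vol}(\mathbb R^d/\Lambda)\,B$.

If $\Pi_0\nu_G=0$, then $G(\cdot+\lambda)-G$ is a constant that is additive in $\lambda$. Hence $G$ is the sum of a linear function and a periodic one. The periodic CPWL functions on $\mathcal T$ form a space of dimension $m$ that contains the constants. The kernel of $\Pi_0$ on $W$ therefore has dimension at most $m-1$, and

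$$\dim W\le D+m-1.$$

Let $v$ be the vector that Lemma 1 provides for $W$.

**Step 2: Averaging over the Lattice.** Pass to a sequence along which $\mathrm{HTV}(g_h)$ tends to its lower limit $E$, which we may assume finite. Fix $\varphi\in\mathcal D(\Omega)$ with $0\le\varphi\le1$, and set

$$G_h(y)=h^{d-2}\sum_{\lambda\in\Lambda}\varphi(h\lambda)\,g_h(hy+h\lambda).$$

On any given bounded set, $G_h$ is well defined and CPWL on $\mathcal T$ for small $h$. For each fixed facet $F$,

$$J_F(G_h)\,\mathcal H^{d-1}(F)=\sum_\lambda\varphi(h\lambda)\,J_{h(F+\lambda)}(g_h)\,\mathcal H^{d-1}\big(h(F+\lambda)\big).$$

Since $\varphi$ is Lipschitz and compactly supported, and $\mathrm{HTV}(g_h)$ is bounded, this identity has three consequences for small $h$:

- $\sum_{F\in\mathcal F_0}|J_F(G_h)|\,\mathcal H^{d-1}(F)\le\mathrm{HTV}(g_h)$;
- $J_{F+\lambda}(G_h)-J_F(G_h)=O(h)$ for fixed $F$ and $\lambda$;
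- $\sum_{F\in\mathcal F_0}J_F(G_h)\,\mathcal H^{d-1}(F)\,u_Fu_F^T=\langle\mathrm Hg_h,\varphi\rangle+O(h)$.

**Step 3: Passage to the Limit.** Subtract an affine function from $G_h$ so that it vanishes on a fixed simplex. Each slope jump is bounded as $h\to0$. Following a chain of adjacent simplices shows that each nodal value is bounded too. A diagonal subsequence thus converges to a function $G$. By the three properties above,

$$G\in\mathcal G,\qquad\|\nu_G\|\le E,\qquad\Pi_0\nu_G=\langle\mathrm Hf,\varphi\rangle=\langle\Delta f,\varphi\rangle\,vv^T.$$

The choice of $v$ gives $E\ge\beta_d(D+m-1)\,\langle\Delta f,\varphi\rangle$. Finally, $\Delta f$ is a nonnegative measure with $\Delta f(\Omega)=\mathrm{HTV}_1(f)$. Taking the supremum over $\varphi$ completes the proof. ∎

## Appendix E. Proof of Proposition 2

**Step 1: The Mesh.** Let $h=k^{-3}$. Cut the plane by parallel lines into strips of width $k^{-2}$. In the $i$th strip, take an equilateral lattice of spacing $h$ rotated by $\pi i/k$, and keep its points at distance at least $h$ from the lines. Extend these points to a maximal set with mutual distances at least $h$. Let $\mathcal T_k$ be a Delaunay triangulation of this set.

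The triangles have sides at least $h$ and, by maximality, circumradius at most $h$. Their angles are therefore at least $30^\circ$. The equilateral lattice has covering radius $h/\sqrt3$, so no point is added at distance $2h$ or more from the lines. Hence all lattice triangles at distance at least $4h$ from the lines belong to $\mathcal T_k$.

**Step 2: The HTV.** On a full equilateral mesh, the interpolant of $q_A$ differs from $q_A$ by a periodic function. Its slope jumps are thus constant on each of the three families of edges, and its Hessian has mean $A$. The three matrices in (5) form a basis of $\mathrm{Sym}$. For a mesh of orientation $\vartheta$, the HTV per unit area is therefore

$$N_\vartheta(A)=\frac13\sum_{i=1}^3|w_A(u^{(i)})|.$$

Now let $f\in\mathcal D(\Omega)$. Clearly $I_kf\to f$ uniformly. By the angle bound, all slope jumps of $I_kf$ are $O(h)$. Near the support of $f$, there are $O(k^2/h)$ edges within distance $O(h)$ of the lines. They contribute $O(k^2h)=O(1/k)$ to the HTV. On every other edge, Taylor's formula shows that the jump equals that of the interpolant of $q_{\mathrm Hf(x)}$ up to $O(h^2)$, where $x$ is the midpoint. Consequently,

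$$\mathrm{HTV}(I_kf)=\int_\Omega N_{\vartheta_k(x)}\big(\mathrm Hf(x)\big)\,dx+O(1/k),$$

where $\vartheta_k(x)$ is the orientation in the strip that contains $x$.

Across any $k$ consecutive strips, of total width $1/k$, the orientation runs through $k$ equispaced angles modulo $\pi$. Since $\frac1\pi\int_0^\pi N_\vartheta(A)\,d\vartheta=N(A)$ and $\mathrm Hf$ is uniformly continuous, the integral tends to $\int_\Omega N(\mathrm Hf)\,dx$. The $p$-inflation is thus at most $\kappa_{2,p}$, and Theorem 2 gives equality. ∎
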